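\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,a4wide}
\newcommand{\ARH}{\textsc{ARH-UB}}
\newcommand{\ub}{\operatorname{ub}}
\newcommand{\exc}{\operatorname{exc}}
\newcommand{\df}{\operatorname{def}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\rd}{\operatorname{rd}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\Oh}{\mathcal{O}}

\begin{document}
\title{Refugee Housing with Upper-Bounds near Forests:\\ Tight Conditional Bounds on the Additive Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
[Schierreich; 2023] studied how to house refugees in the empty vertices of a graph when each inhabitant bounds the number of refugees next to her. The problem is polynomial-time solvable on forests and fixed-parameter tractable for the feedback-edge set number. We determine how much of this survives on $n$-vertex graphs with feedback-\emph{vertex} set number $k$. In polynomial time, one can respect all bounds and house only $\Oh(k\log n)$ refugees fewer than the optimum. Unless $\mathsf{P}=\mathsf{NP}$, this error is optimal up to a constant factor. Unless $\mathsf{FPT}=\mathsf{W[1]}$, no $f(k)\cdot n^{\Oh(1)}$-time algorithm with elementary $f$ has error $o(k)\cdot\log n$, where the little-$o$ is effective. Under the same assumption, for any computable $f$ and $g$, no $f(k)\cdot n^{\Oh(1)}$-time algorithm has error $g(k)\cdot\log n/\log^{(j)}n$, where $\log^{(j)}$ is any fixed iterate of the logarithm. The lower-bounds hold even if the algorithm may also exceed the inhabitants' bounds by the same total amount.
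\keywords{Refugee Housing \and Feedback-Vertex Set \and Additive Approximation \and Parameterised Inapproximability.}
\end{abstract}

\section{Introduction}

A town that receives refugees must decide which of its empty houses to offer them, and the current residents have opinions on the matter. Knop and Schierreich~\cite{KS23} modelled this decision on a graph whose vertices are houses and whose edges join neighbours. Schierreich~\cite{Sch23} then isolated the case in which each inhabitant only names the largest number of refugees she accepts next door. He called it \textsc{Anonymous Refugee Housing with Upper-Bounds} (\ARH).

The problem is easy on forests. It stays fixed-parameter tractable when $k$ \emph{edges} are added to a forest, but it is $\mathsf{W[1]}$-hard for tree-width~\cite{Sch23}. Between these two cases lie the forests with $k$ added \emph{vertices}. Think of a tree-like town with a few residents, such as the heads of schools, who are affected by many houses at once.

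Since a perfect housing may not exist, the same paper also allows the bounds to be exceeded by a small total amount. This suggests a quantitative question: if we accept a small additive error, how far can the algorithm for forests be extended? One would expect $k$ extra vertices to cost an error that depends on $k$ only, as they do for several classical problems. We show that, under standard assumptions, this expectation is wrong, and we find the right order of the error.

\paragraph{Our Contribution.}
Let $n$ be the number of vertices and $k$ the feedback-vertex set number. We first give a polynomial-time algorithm that respects all inhabitants and houses at most $4k(\log n+1)$ refugees fewer than the optimum (Theorem~\ref{thm:alg}). Our main results say that this cannot be improved, even by algorithms that may both leave refugees out and exceed the bounds.
\begin{itemize}
\item Unless $\mathsf{P}=\mathsf{NP}$, there is an $\varepsilon>0$ such that error $\varepsilon k\log n$ is impossible in polynomial time (Theorem~\ref{thm:np}).
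\item Unless $\mathsf{FPT}=\mathsf{W[1]}$, error $(k/s(k))\log n$ is impossible in time $f(k)\cdot n^{\Oh(1)}$. Here $s$ is any computable, non-decreasing and unbounded function, and $f$ is bounded by a tower of exponentials of fixed height (Theorem~\ref{thm:main}(a)).
\item Unless $\mathsf{FPT}=\mathsf{W[1]}$, error $g(k)\log n/\log^{(j)}n$ is impossible in time $f(k)\cdot n^{\Oh(1)}$, for all computable $f,g$ and every fixed $j$ (Theorem~\ref{thm:main}(b)).
\end{itemize}
In the hard instances, every empty house has at most three neighbours. The third result strengthens the hardness theorem of~\cite{Sch23} in two ways: it holds for a larger parameter, and it has an almost optimal gap. Finally, if all refugees can be housed without excess, we show how to house all of them with total excess $\Oh(k^2\log n)$ in time $4^k n^{\Oh(1)}$ (Theorem~\ref{thm:relaxed}).

The difficulty is to create a gap that grows with $n$ while $k$ stays small. The usual amplifications, which copy inhabitants or whole instances, increase $k$ at least as fast as the gap. Moreover, any gadget placed in the forest can be cut in two at unit cost. We use the fact that one cut in a complete binary tree changes a count by a power of two. The $\log n$ binary digits of a count can therefore be attacked only one at a time. We protect these digits by error-correcting codes, which we verify recursively.

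\paragraph{Related Work.}
The closest work is~\cite{KS23,Sch23}. We know of no earlier additive bound for \ARH{} under our parameterisation. Ganian, Klute and Ordyniak~\cite{GKO21} proved that the related \textsc{Bounded-Degree Vertex Deletion} problem is $\mathsf{W[1]}$-hard for the feedback-vertex set number. Their reduction, like ours, uses a few vertices as counters for a multidimensional subset sum, but it concerns exact solutions. Errors independent of $n$ are known for this parameter for \textsc{Vertex Cover}~\cite{KK25} and for the number of colours in \textsc{Defective Colouring}~\cite{BLM18}.

Our algorithm uses the sparsity of vertex solutions of linear programmes, as in multi-budgeted optimisation~\cite{GZ10}. Paying a fixed amount in each of logarithmically many halving rounds is an idea of Karmarkar and Karp~\cite{KK82}; see also Alon and Graur~\cite{AG21} on necklace splitting.

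The lower-bounds combine several classical ideas: arithmetic AN codes~\cite{vL99}, Behrend's convexity argument~\cite{Beh46}, equality tests along expanders~\cite{PY91}, and the composition of proofs of proximity~\cite{BGHSV06,DR06}. Codes were used to create gaps from $\mathsf{W[1]}$-hardness by Lin~\cite{Lin21}. We do not use the Exponential Time Hypothesis, whose refutation was reported in 2026 (see~\cite{Gas26}). To exclude specific running times, we let the parameter grow slowly with the input, as in~\cite{CJ03,Mol26}. Theorem~\ref{thm:main} uses neither the PCP theorem nor any gap hypothesis.

\section{Preliminaries}

We write $[i]=\{1,\dots,i\}$, and logarithms are binary. By $\log^{(j)}$ we denote the $j$-th iterate of $x\mapsto\max\{1,\log x\}$, so $\log^{(0)}x=x$. For an integer-valued function $\varphi$ on a finite set, $\|\varphi\|=\max_a|\varphi(a)|$.

\subsection{Graph Theory}
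A \emph{feedback-vertex set} of a graph is a set of vertices whose removal leaves a forest. Throughout, $k$ is the minimum size of such a set and $n$ is the number of vertices. A feedback-vertex set of size at most $2k$ can be found in polynomial time~\cite{BBF99}.

We also need expanders~\cite[Lemma~2.1]{Din07}. There are constants $d_0$ and $h_0>0$ such that, for every $H$, one can construct in time $H^{\Oh(1)}$ a $d_0$-regular multigraph on $[H]$ in which at least $h_0|S|$ edges leave every set $S$ with $|S|\le H/2$.

\subsection{Parameterised Complexity}
In \textsc{Multicoloured Clique}, we are given an $N$-vertex graph whose vertices are partitioned into $q$ classes, and we ask for a clique that meets all classes. Unless $\mathsf{FPT}=\mathsf{W[1]}$, the problem has no $F(q)\cdot N^{\Oh(1)}$-time algorithm with computable $F$~\cite{FHRV09}. We call a function \emph{elementary} if it is bounded by a tower of exponentials of fixed height. All algorithms are deterministic.

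\subsection{Arithmetic Weight and Codes}
The \emph{weight} $\wt(z)$ of an integer $z$ is the least number of summands $\pm2^i$, $i\ge0$, that add up to $z$. Clearly, $\wt(y\pm z)\le\wt(y)+\wt(z)$ and $\wt(2^iz)\le\wt(z)\le|z|$.

Every integer $z$ has a \emph{non-adjacent form}, that is, a binary expansion with digits $-1,0,1$ and no two adjacent non-zero digits. This form has exactly $\wt(z)$ non-zero digits~\cite{Rei60}. If its leading digit is at position $i$, then $|z|>2^{i-1}$. Hence the form of an integer $r$ with $|r|\le2^m$ uses only positions $0,\dots,m$, and concatenating two forms gives
\begin{equation}\label{eq:split}
\wt(2^{m+2}z+r)=\wt(z)+\wt(r)\qquad\text{whenever }|r|\le2^m .
\end{equation}

\begin{example}
Give each node $v$ of a complete binary tree of height $h$ a label $x_v\in\{0,1\}$. Telescoping along the paths from the root yields
\begin{equation}\label{eq:tree}
\sum_{v\text{ leaf}}x_v=2^hx_{\mathrm{root}}-\sum_{u\text{ parent of }v}2^{\operatorname{height}(v)}(x_u-x_v).
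\end{equation}
So, if exactly $1+4+\dots+4^{i-1}$ leaves have label $1$, then at least $i-1$ edges join different labels. This is the source of the logarithm in our lower-bounds.
\end{example}

\begin{lemma}\label{lem:code}
Let $w,H\ge1$ and $w'=2\lceil w/H\rceil+2$. In time $2^{\Oh(w+H)}$ one can list $2^w$ words of length $H$ over $\{0,\dots,2^{w'}-1\}$, any two of which differ in more than $H/2$ positions.
\end{lemma}
\begin{proof}
Choose the words greedily. Each choice excludes at most $2^H2^{w'H/2}$ of the $2^{w'H}$ words. We therefore get at least $2^{w'H/2-H}\ge2^w$ of them.\qed
\end{proof}

\section{The Model}

An instance of \ARH{} consists of a graph $G$, called the \emph{topology}, a partition of its vertices into \emph{inhabitants} $I$ and empty \emph{houses} $V_U$, an upper-bound $\ub(h)\in\{0,\dots,\deg(h)\}$ for each $h\in I$, and a number $R$ of refugees. We identify each inhabitant with the vertex she occupies. Edges inside $I$ or inside $V_U$ are irrelevant, and deleting them does not increase $k$, so we assume that there are none.

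A \emph{housing} is a set $\pi\subseteq V_U$. Following~\cite{Sch23}, its \emph{excess} is
\[
\exc(\pi)=\sum_{h\in I}\max\{0,\,|N(h)\cap\pi|-\ub(h)\},
\]
and $\pi$ is \emph{inhabitants-respecting} if $\exc(\pi)=0$. Let $\OPT$ be the largest size of an inhabitants-respecting housing. We have a \emph{yes}-instance if $\OPT\ge R$.

A housing can fall short by being too small or by having excess. We measure both at once.

\begin{definition}
The \emph{defect} of a housing $\pi$ is $\df(\pi)=\max\{R-|\pi|,\exc(\pi)\}$. An algorithm has \emph{error} $e(k,n)$ if on every yes-instance it returns a housing of defect at most $e(k,n)$. On other instances it only has to obey its time bound.
\end{definition}

A lower-bound on the error thus applies to algorithms that maximise the number of housed refugees, and also to algorithms that house everybody and minimise the excess.

\section{Finding Almost Optimal Housings}

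We begin with the algorithm that the later sections show to be best possible.

\begin{theorem}\label{thm:alg}
An inhabitants-respecting housing of size at least $\OPT-4k(\log n+1)$ can be found in polynomial time.
\end{theorem}
\begin{proof}
Compute a feedback-vertex set $M$ with $|M|\le2k$. Let $\mu=|M\cap I|$, and call the inhabitants outside $M$ \emph{local}. We maintain a set $\pi$ of accepted houses and a set $A$ of open houses, together with the linear programme
\[
\max\Big\{|\pi|+\sum_{v\in A}x_v \;:\; x\in[0,1]^A,\ \sum_{v\in N(h)\cap A}x_v\le\ub(h)-|N(h)\cap\pi|\ \text{ for all }h\in I\Big\}.
\]
Initially $\pi=\emptyset$ and $A=V_U\setminus M$, so the optimum is at least $\OPT-|M\cap V_U|$.

In each round, we compute an optimal vertex $x$. We move the houses with $x_v=1$ from $A$ to $\pi$ and discard those with $x_v=0$. What remains of $x$ is a vertex of the new programme. It has the same value and only fractional coordinates.

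Let $F$ be the forest induced by $A$ and the local inhabitants with a neighbour in $A$. Let $c$ be its number of components, and let $d_h$ be the degree of $h$ in $F$. Counting the edges of $F$ gives $|A|=c+\sum_h(d_h-1)$.

Since $x$ is a vertex, at least $|A|$ inhabitants with a neighbour in $A$ have tight constraints, and at least $|A|-\mu$ of them are local. Each of these has $d_h\ge2$, as her right-hand side is an integer. Consequently,
\begin{equation}\label{eq:rank}
c+\sum_h\max\{0,d_h-2\}\le\mu .
\end{equation}

In each component of $F$, pick a vertex whose removal leaves parts with at most half of the component's houses each. If this vertex is a house, discard it. If it is an inhabitant $h$, discard her $d_h$ open neighbours. By~\eqref{eq:rank}, we discard at most $2\mu$ houses. The programme stays feasible, and its optimum drops by at most $2\mu$. This ends the round.

After $i$ rounds, each component has at most $n/2^i$ open houses. So $A=\emptyset$ after at most $\log n+1$ rounds. Then $\pi$ is inhabitants-respecting, and
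\[
\OPT-|\pi|\le|M\cap V_U|+2\mu(\log n+1)\le4k(\log n+1).\tag*{\qed}
\]
\end{proof}

\section{Lower-Bounds on the Error}

We first introduce an intermediate problem that captures what a housing of small defect can do. All later constructions are carried out in this problem.

\subsection{Systems of Equations with Faults}

A \emph{system} consists of panels and equations. A \emph{panel} $X$ has $T_X\ge1$ \emph{seats}, each of which takes a value from a finite non-empty domain $D_X$. For $\varphi\colon D_X\to\mathbb Z$, we write $\varphi(X)$ for the sum of $\varphi$ over the values of all seats. An \emph{equation} $e$ involves some of the panels and has the form
\[
\sum_{X\in e}2^{i(e,X)}\varphi_{e,X}(X)=0,\qquad i(e,X)\ge0,\quad\varphi_{e,X}\colon D_X\to\mathbb Z .
\]
Its \emph{width} $W_e$ is the least positive integer with $\sum_{X\in e}2^{i(e,X)}T_X\|\varphi_{e,X}\|\le2^{W_e}$. The width of the system is $\sum_eW_e$. Its \emph{load} is the least integer $\lambda\ge1$ such that every panel $X$ occurs in at most $\lambda T_X$ equations. A system is written down with its functions as tables and the numbers $T_X$ and $2^{W_e}$ in unary.

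\begin{definition}
A \emph{state} gives a value to every seat, an integer \emph{damage} $d_X\ge0$ to every panel, and an integer \emph{reading} $\rd(e,X)$ to every term, such that
\[
|\rd(e,X)-\varphi_{e,X}(X)|\le d_X\|\varphi_{e,X}\|.
\]
The \emph{residual} of $e$ is $r_e=\sum_{X\in e}2^{i(e,X)}\rd(e,X)$. The \emph{cost} of the state is $\sum_Xd_X+\sum_e\wt(r_e)$. A \emph{solution} is a state of cost zero.
\end{definition}

Thus, one unit of cost buys either arbitrary behaviour of one seat or an error of one power of two in one equation.

A \emph{bit} is a one-seat panel with domain $\{0,1\}$ whose functions are all plus or minus the identity. The \emph{corrected residual} of an equation is obtained by replacing the readings of its bits by their true values. An equation is \emph{spoilt} if its residual is non-zero or it contains a panel of positive damage. Otherwise, the values of the seats satisfy it. The following two facts about a state of cost $c$ are immediate from the definitions.
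\begin{itemize}
\item[(F1)] The weights of the corrected residuals sum to at most $\lambda c$.
\item[(F2)] If all panels have one seat, then at most $\lambda c$ equations are spoilt.
\end{itemize}

The next lemma lets each added inhabitant check equations of total width about $L$.

\begin{lemma}\label{lem:compile}
Given a system of width $\Lambda$ and load $\lambda$, and an integer $L\ge1$, one can construct an instance of \ARH{} in time polynomial in $2^L$ and the size of the system, such that:
\begin{enumerate}
\item[(i)] every house has degree at most $3$, and $k\le8\Lambda/L+3$;
\item[(ii)] if the system has a solution, then we have a yes-instance;
\item[(iii)] if there is a housing of defect $t$, then there is a state of cost at most $42\lambda t$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Counters.} We distribute the equations, one after another, among \emph{counters}. The first equation of a counter gets the offset $0$. The equation following $e$ gets the offset $o_e+W_e+3$, where $o_e$ is the offset of $e$. If this number is at least $L$, we start a new counter instead. All offsets are below $L$, and there are at most $4\Lambda/L+1$ counters.

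\smallskip\noindent\emph{Option trees.} For every seat of a panel $X$ and every $a\in D_X$, we build a rooted \emph{option tree}. For each equation $e$ containing $X$, this tree has $|\varphi_{e,X}(a)|$ \emph{blocks}, each a complete binary tree of height $o_e+i(e,X)$. The leaves of these blocks are labelled with the counter of $e$ and the sign of $\varphi_{e,X}(a)$. The blocks hang from a path, the \emph{spine}. Its first node is the root of the option tree, and each further node has the root of one block as a child. Every node $v$ has $\operatorname{ch}(v)\le2$ children.

Let $x$ assign $0$ or $1$ to each node. The \emph{slack} of an edge with parent $u$ and child $v$ is $x_u-x_v$. The slack of a seat is $1-\sum x_r$, where $r$ runs over the roots of its option trees. The \emph{value} of a counter is the signed sum of $x$ over the leaves labelled with it. Let $\sigma(x)$ be the sum of the absolute values of all slacks and all counter values. Observe that the slacks sum to
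\[
\#\text{seats}+\sum_v(\operatorname{ch}(v)-1)\,x_v .
\]

\noindent\emph{The topology.} For each node $v$, we create houses $v^0,v^1$ and an inhabitant with upper-bound $1$ adjacent to both. We let $R$ be the number of nodes, and we identify $x$ with the housing $\{v^{x_v}\}_v$.

A \emph{guard} for an inequality $\sum_v\alpha_vx_v\le\beta$ with $\alpha_v\in\{-1,0,1\}$ is an inhabitant adjacent to $v^1$ if $\alpha_v=1$ and to $v^0$ if $\alpha_v=-1$. Her upper-bound is $\beta+|\{v:\alpha_v=-1\}|$. Her excess under $x$ is exactly the amount by which the inequality is violated. We add:
\begin{itemize}
\item for each edge and each seat, a guard stating that its slack is non-negative;
\item one \emph{sum-guard} stating that the sum of all slacks is non-positive;
\item for each counter, two guards that together state that its value is zero.
\end{itemize}
There are at least as many leaves as seats, so all upper-bounds lie between zero and the degree.

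Removing the sum-guard and the guards of the counters leaves a forest, so $k\le8\Lambda/L+3$. Apart from the inhabitant of $v$, the house $v^1$ sees the guard of its parent edge or seat, and at most one of the removed guards. The house $v^0$ sees either the guards of at most two child edges or, if $v$ is a leaf, at most two removed guards. This proves (i).

Given a solution, set $x=1$ exactly on the option trees of the values taken by the seats. All slacks and counter values vanish, which proves (ii).

\smallskip\noindent\emph{From a housing to a state.} Let $\df(\pi)=t$. At most $t$ nodes have both of their houses in $\pi$, and hence at most $2t$ have neither. Remove one house at each node of the first kind, and add one at each node of the second kind. By (i), this gives an assignment $x$ of excess at most $7t$.

The sum of the absolute values of the slacks equals their sum plus twice the sum of their negative parts. The first term is at most the excess of the sum-guard, and the negative parts are the excesses of the guards of edges and seats. Therefore $\sigma:=\sigma(x)\le14t$.

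Give each seat a value whose root has $x=1$, or an arbitrary value if there is none. The option tree of this value is \emph{faulty} if $x$ is not constantly $1$ on its spine and the roots of its blocks. Any other option tree of the seat is faulty if $x$ is not constantly $0$ there. Let $d_X$ be the number of faulty trees of $X$. Let $\rd(e,X)$ be the signed number of blocks built for the term $(e,X)$ whose root has $x=1$. Each faulty tree moves this reading by at most $\|\varphi_{e,X}\|$, so we have defined a state.

The number of trees of a seat with a wrong root is the absolute value of the seat's slack. Every other faulty tree has an edge of non-zero slack outside the blocks. Next, by~\eqref{eq:tree}, the value of a counter $K$ differs from $\sum_{e\in K}2^{o_e}r_e$ by one signed power of two for each edge of non-zero slack inside the blocks of $K$. Together,
\begin{equation}\label{eq:sigma}
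\sum_Xd_X+\sum_K\wt\Big(\sum_{e\in K}2^{o_e}r_e\Big)\le\sigma .
\end{equation}

It remains to separate the equations of a counter. Let $\theta_e=\sum_{X\in e}d_X/T_X$. The definitions of width and load give $|r_e|\le(1+\theta_e)2^{W_e}$ and $\sum_e\theta_e\le\lambda\sigma$. We can therefore write $r_e=\hat r_e+2^{W_e}\kappa_e$ with integers $|\hat r_e|\le2^{W_e+1}$ and $|\kappa_e|\le\theta_e$. Repeated use of~\eqref{eq:split} shows that $\wt(\sum_{e\in K}2^{o_e}\hat r_e)=\sum_{e\in K}\wt(\hat r_e)$. Hence
\[
\sum_{e\in K}\wt(r_e)\le\wt\Big(\sum_{e\in K}2^{o_e}r_e\Big)+2\sum_{e\in K}|\kappa_e| .
\]
By~\eqref{eq:sigma}, the cost of the state is at most $\sigma+2\lambda\sigma\le42\lambda t$.\qed
\end{proof}

\subsection{Polynomial Time}

Lemma~\ref{lem:compile} already shows that Theorem~\ref{thm:alg} is tight for polynomial-time algorithms.

\begin{theorem}\label{thm:np}
There is an $\varepsilon>0$ such that, unless $\mathsf{P}=\mathsf{NP}$, no polynomial-time algorithm for \ARH{} has error $\varepsilon k\log n$. This holds even if every house has degree at most $3$.
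\end{theorem}
\begin{proof}
Consider 3-CNF formulas with $\nu$ clauses in which every variable occurs in five clauses. For some $\eta>0$, it is $\mathsf{NP}$-hard to distinguish the satisfiable ones from those in which every assignment falsifies at least $\eta\nu$ clauses~\cite{Fei98}.

Create a bit for each variable. For each clause, create a one-seat panel whose domain consists of the satisfying assignments of the clause. For each occurrence of a variable, add an equation stating that the bit and the panel agree on it. The system has width $3\nu$ and load $5$.

If the formula is satisfiable, the system has a solution. In any state, a clause with no spoilt equation is satisfied by the values of the bits. So, in the second case, every state costs at least $\eta\nu/5$ by (F2).

Apply Lemma~\ref{lem:compile} with $L=\lceil\log\nu\rceil$. We get either a yes-instance or an instance in which every housing has defect at least $\eta\nu/1050$. Moreover, $n=\nu^{\Oh(1)}$ and $k=\Oh(\nu/\log\nu)$, so $k\log n=\Oh(\nu)$. For small $\varepsilon$, an algorithm with error $\varepsilon k\log n$ distinguishes the two cases.\qed
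\end{proof}

In this reduction, $k$ is polynomially large in $n$, so it says nothing about fixed-parameter algorithms. To handle those, we have to create the gap ourselves.

\subsection{Testing Membership in a Table}

We now construct systems that test membership in an arbitrary set of words. The set may be exponentially large in the length of the words, yet the width will be linear in this length. Let $\delta=2^{-10}$.

\begin{definition}
A \emph{$t$-tester} for a non-empty set $Z\subseteq\{0,1\}^\ell$ is a system with $\ell$ distinguished bits, whose values form its \emph{output}, such that
\begin{enumerate}
\item every $z\in Z$ is the output of some solution, and
\item the output of every state of cost less than $t$ is within Hamming distance $\delta\ell$ of a word of $Z$.
\end{enumerate}
\end{definition}

A single equation $\Delta=0$ is cheap to violate, because $\Delta$ may be a large power of two. The next lemma repairs this by a second equation $\rho\Delta=0$, even in the presence of noise.

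\begin{lemma}\label{lem:mult}
Let $b\ge8$ and $B=2^b$. In time $B^{\Oh(1)}$ one can find $\rho\in[B]$ with the following property. If integers $\Delta,\nu,\nu'$ satisfy $|\Delta|\le B^{13}$ and $|\nu|,|\nu'|\le B^4$, and both $\Delta+\nu$ and $\rho\Delta+\nu'$ have weight at most $b/32$, then $|\Delta|\le B^6$.
\end{lemma}
\begin{proof}
Let $S$ be the set of integers of absolute value at most $B^{15}$ and weight at most $b/32$. Their non-adjacent forms draw on $30b+2\le32b$ signed powers of two. Hence
\[
|S|\le\sum_{i\le b/32}\binom{32b}{i}\le(1024\,\mathrm e)^{b/32}<B^{3/8}.
\]
There are fewer than $B$ ratios $\kappa'/\kappa$ with $\kappa,\kappa'\in S$ and $\kappa\neq0$. By exhaustive search, we find $\rho\in[B]$ at distance at least $1/2$ from all of them.

Both $\kappa=\Delta+\nu$ and $\kappa'=\rho\Delta+\nu'$ belong to $S$, and $|\kappa'-\rho\kappa|\le2B^5$. If $|\Delta|>B^6$, then $|\kappa|\ge B^6/2$. This gives $|\kappa'/\kappa-\rho|\le4/B<1/2$, a contradiction.\qed
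\end{proof}

\begin{lemma}\label{lem:tester}
For every $j\ge0$ there is a constant $C_j\ge1$ with the following property. Given integers $1\le w\le\ell$ and a non-empty set $Z\subseteq\{0,1\}^\ell$ with $|Z|\le2^w$, one can construct, in time $2^{C_j(w+\ell/\log^{(1)}\ell)}$, a $t$-tester for $Z$ of width at most $C_j\ell$ and load at most $C_j$, where
\[
t=\frac{\ell}{C_j\big(1+\frac w\ell\log^{(j)}\ell\big)} .
\]
\end{lemma}
\begin{proof}
We use induction on $j$. Hidden constants may depend on $j$.

\paragraph{Base Case.} Let $j=0$, so that we need $t=\Omega(\ell/(1+w))$. Split the output into $H=\lceil\ell/w\rceil$ segments of at most $w$ bits. Create one-seat panels $Y_1,\dots,Y_H$ with domain $Z$, and fix an injection $\operatorname{id}\colon Z\to\{0,\dots,2^w-1\}$.

For each edge $yy'$ of the expander on $[H]$, other than a loop, add the equation $\operatorname{id}(Y_y)-\operatorname{id}(Y_{y'})=0$. For each $y$, add an equation stating that the $y$-th segments of the output and of the value of $Y_y$ are equal as binary numbers. The width is $\Oh(Hw)=\Oh(\ell)$, the load $\lambda$ is constant, and the time is polynomial in $2^w$ and $\ell$. Every $z\in Z$ is the output of a solution.

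Consider a state of cost $c$. Group the panels $Y_y$ by value, and let $z$ be the value of a largest group. Every other group has at most $H/2$ members. So, if $\alpha$ panels have a value other than $z$, then at least $h_0\alpha/2$ edges join different groups. Their equations are spoilt, and (F2) gives $\alpha=\Oh(c)$. By (F2) again, the output agrees with $z$ on all but $\Oh(c)$ segments. Its distance from $z$ is $\Oh(cw)$, as required.

\paragraph{Inductive Step: Construction.} Assume the lemma for $j$. Set
\[
b=\max\{8,\lceil\log\ell\rceil\},\qquad B=2^b,\qquad T=B^{11},\qquad H=\lceil4\ell/b\rceil .
\]
Note that $H\le\ell\le B$. Lemma~\ref{lem:code} gives each $z\in Z$ a codeword $(\gamma_1(z),\dots,\gamma_H(z))$. Its symbols are smaller than $2^{w'}$, where
\begin{equation}\label{eq:rate}
w'\le\frac{wb}{2\ell}+4\le b .
\end{equation}
Take $\rho$ from Lemma~\ref{lem:mult}, and define
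\[
\psi_1(s)=s,\qquad\psi_2(s)=\rho s,\qquad\psi_3(s)=s^2,\qquad\psi_4(s)=\rho s^2 .
\]
For a symbol $s$, write these four numbers in binary, in four \emph{fields} of $3b$ bits each. Let $Z'\subseteq\{0,1\}^{12b}$ be the set of the resulting words, so $|Z'|\le2^{w'}$. By induction, $Z'$ has a $t'$-tester with
\[
t'=\frac{12b}{C_j\big(1+\frac{w'}{12b}\log^{(j)}(12b)\big)}\le12b .
\]

The new system has $\ell$ output bits, one panel $X$ with domain $Z$ and $T$ seats, and a separate copy of the tester for $Z'$ for each \emph{position} $y\in[H]$. We add two kinds of equations.

For $y\in[H]$ and $u\in[4]$, let $\beta_0,\dots,\beta_{3b-1}$ be the bits of the $u$-th output field of the $y$-th copy. We add the \emph{link}
\[
(\psi_u\circ\gamma_y)(X)-T\sum_i2^i\beta_i=0 .
\]

Next, split the output into $\lceil\ell/b\rceil$ segments of at most $b$ bits. For a segment $J$ with output bits $\beta_0,\beta_1,\dots$, and for $z\in Z$, let $\varphi_J(z)=\sum_i4^iz_{J,i}<B^2$, where $z_{J,i}$ is the corresponding bit of $z$. We add the \emph{read-out}
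\[
\varphi_J(X)-T\sum_i4^i\beta_i=0 .
\]

As $T$ is a power of two, both kinds of equations have the required form. Each has width $\Oh(b)$, so the total width is $\Oh(Hb)=\Oh(\ell)$. The panel $X$ occurs in at most $5B\le T$ equations, and every other panel gains at most one equation. Thus the load is $\lambda\le C_j+1$. The construction takes time $2^{\Oh(w+H)}B^{\Oh(1)}$, which is within the stated bound.

For $z\in Z$, give all seats of $X$ the value $z$, and let the $y$-th copy output the word of the symbol $\gamma_y(z)$. This gives a solution with output $z$.

\paragraph{Inductive Step: Correctness.} Consider a state of cost
\[
c<t:=\min\Big\{\frac{\delta\ell}{\lambda},\ \frac{Ht'}{2(1+768\lambda)}\Big\}.
\]
In particular, $d_X\le B$. Call a position $y$ \emph{good} if the restriction of the state to the $y$-th copy costs less than $t'$, and each of its four links has a corrected residual of weight at most $b/64$. By (F1) and $t'\le12b$, the number of other positions is at most
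\[
\frac c{t'}+\frac{64\lambda c}b\le\frac{(1+768\lambda)c}{t'}\le\frac H2 .
\]

Fix a good position $y$. The output of the $y$-th copy differs in at most $12b\delta<b/64$ bits from the word of some symbol $s=s_y$. So its $u$-th field differs from $\psi_u(s)$ by a number of weight at most $b/64$. It follows that, for the $u$-th link $e$,
\begin{equation}\label{eq:link}
\wt\big(\rd(e,X)-T\psi_u(s)\big)\le b/32 .
\end{equation}

Let $a_1,\dots,a_T\in Z$ be the values of the seats of $X$, and put
\[
\Delta_1=\sum_{p=1}^T\big(\gamma_y(a_p)-s\big),\qquad\Delta_2=\sum_{p=1}^T\big(\gamma_y(a_p)^2-s^2\big).
\]
Both have absolute value at most $TB^2=B^{13}$. The four numbers in~\eqref{eq:link} are $\Delta_1$, $\rho\Delta_1$, $\Delta_2$ and $\rho\Delta_2$, each up to an additive term of absolute value at most $d_XB^3\le B^4$. Lemma~\ref{lem:mult} yields $|\Delta_1|,|\Delta_2|\le B^6$, and therefore
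\[
\sum_{p=1}^T\big(\gamma_y(a_p)-s\big)^2=\Delta_2-2s\Delta_1\le3B^7 .
\]
Hence $\gamma_y(a_p)=s_y$ for all but at most $3B^7$ seats $p$.

There are at most $B$ positions. So all but at most $3B^8<T$ seats satisfy $\gamma_y(a_p)=s_y$ at every good position simultaneously. At least $H/2$ positions are good, while distinct codewords agree in fewer than $H/2$ positions. All these seats therefore have the same value $z\in Z$.

In the read-out of a segment $J$, the reading of $X$ is thus $T\varphi_J(z)+\nu$, where $|\nu|\le(3B^8+B)B^2\le T/4$. The corrected residual equals
\[
T\sum_i4^i(z_{J,i}-\beta_i)+\nu .
\]
By~\eqref{eq:split}, its weight is at least the number of bits of $J$ in which the output differs from $z$. By (F1), the output is within distance $\lambda c<\delta\ell$ of $z$. We have built a $t$-tester.

Finally, $t=\Omega(\ell t'/b)$. By~\eqref{eq:rate} and $\log^{(j)}(12b)\le12b$,
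\[
1+\frac{w'}{12b}\log^{(j)}(12b)\le5+\frac w\ell\log^{(j)}(12b)=\Oh\Big(1+\frac w\ell\log^{(j+1)}\ell\Big).
\]
This is the required bound for $j+1$.\qed
\end{proof}

\subsection{Fixed-Parameter Time}

The next reduction has a repetition parameter $m$. For $m=1$, it is an ordinary parameterised reduction. A slowly growing $m$ removes the iterated logarithm from the gap.

\begin{lemma}\label{lem:clique}
For every $j\ge0$ there is an integer $C\ge1$ with the following property. Suppose we are given an instance of \textsc{Multicoloured Clique} with $N\ge4$ vertices, $q\ge2$ classes and an edge between any two classes, and an integer $1\le m\le\log\log N$. In time $N^{C}$ one can construct an instance of \ARH{} with houses of degree at most $3$, with $N\le n\le N^C$ and with $k\le Cq^2m$. If there is a multicoloured clique, it is a yes-instance. Otherwise, every housing has defect at least
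\[
\frac{m\log N}{Cq\,\big(1+\frac1m\log^{(j)}N\big)} .
\]
\end{lemma}
\begin{proof}
Let $L=\lceil\log N\rceil$ and $\ell=8mL$. Apply Lemma~\ref{lem:code} with $w=H=L$, write each symbol with four bits, and repeat each word $m$ times. This gives every vertex $v$ a word $\Gamma(v)\in\{0,1\}^{\ell/2}$, and distinct vertices have words at distance more than $mL/2$.

Create a string of $\ell/2$ bits for each class. For classes $i<i'$, let $Z_{ii'}$ consist of the concatenations $\Gamma(u)\Gamma(v)$ over all edges $uv$ with $u$ in class $i$ and $v$ in class $i'$. Build a $t$-tester for $Z_{ii'}$ by Lemma~\ref{lem:tester} with $w=2L$, and identify its output with the strings of $i$ and $i'$. Since $\ell=\Oh(N)$, we have
\[
t=\Omega\Big(\frac{m\log N}{1+\frac1m\log^{(j)}N}\Big).
\]
The resulting system has width $\Oh(q^2mL)$ and load $\Oh(q)$. As $m\le\log L$, we have $\ell/\log\ell\le8L$, so the system is built in time $N^{\Oh(1)}$.

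A multicoloured clique yields solutions of all testers that agree on the shared bits. Conversely, consider a state of cost less than $t$. Its restriction to each tester also costs less than $t$. So, for every pair of classes, the two strings are within distance $\delta\ell$ of the word of an edge. Two vertices obtained in this way for the same class have words at distance at most $2\delta\ell=mL/64$, and hence are equal. The edges therefore form a multicoloured clique.

Now apply Lemma~\ref{lem:compile} with this $L$, and add isolated inhabitants if $n<N$.\qed
\end{proof}

We are ready for the main result.

\begin{theorem}\label{thm:main}
Unless $\mathsf{FPT}=\mathsf{W[1]}$, \ARH{} has neither of the following, even if every house has degree at most $3$:
\begin{enumerate}
\item[(a)] an $f(k)\cdot n^{\Oh(1)}$-time algorithm with error $\frac{k}{s(k)}\log n$, where $f$ is elementary and $s\ge1$ is computable, non-decreasing and unbounded;
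\item[(b)] an $f(k)\cdot n^{\Oh(1)}$-time algorithm with error $g(k)\,\frac{\log n}{\log^{(j)}n}$, where $f$ and $g$ are computable and $j\ge1$ is fixed.
\end{enumerate}
\end{theorem}
\begin{proof}
In each case, we turn such an algorithm into a fixed-parameter algorithm for \textsc{Multicoloured Clique}. We may assume that any two classes are joined by an edge. We may also assume that $N$ exceeds any given computable function of $q$, since smaller instances can be solved by brute force.

We apply Lemma~\ref{lem:clique}, run the algorithm, and accept if it returns a housing whose defect is below the gap guaranteed by the lemma. It suffices to check that the running time is fixed-parameter and that the error is smaller than the gap.

(a) Let $f$ be bounded by the $h$-th iterate of $x\mapsto2^x$. Use Lemma~\ref{lem:clique} with $j=h+3$ and $m=\lceil\log^{(j)}N\rceil$. The gap is then at least $m\log N/(2Cq)$. Compute $k_0$ with $s(k_0)\ge8C^3q^3$. For $N$ large in terms of $q$, we have
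\[
8C^2qk_0\le m\le\log\log N\qquad\text{and}\qquad Cq^2m\le\log^{(h)}N .
\]
The last inequality gives $f(k)\le N$, so the algorithm runs in time $N^{\Oh(1)}$. Furthermore,
\[
\frac{k}{s(k)}\le k_0+\frac{Cq^2m}{s(k_0)}\le\frac{m}{4C^2q}.
\]
Since $\log n\le C\log N$, the error is at most $m\log N/(4Cq)$, which is below the gap.

(b) We may assume that $f$ and $g$ are non-decreasing. Use Lemma~\ref{lem:clique} with $j+1$ in place of $j$ and with $m=1$. The algorithm runs in time $f(Cq^2)\cdot N^{\Oh(1)}$. The gap is at least $\log N/(2Cq\log^{(j+1)}N)$, and the error is at most $C\,g(Cq^2)\log N/\log^{(j)}N$. The error is below the gap as soon as
\[
\frac{\log^{(j)}N}{\log^{(j+1)}N}>2C^2q\,g(Cq^2),
\]
and this holds for all $N$ above a computable function of $q$.\qed
\end{proof}

\section{Relaxing the Upper-Bounds}

In the relaxed problem of~\cite{Sch23}, all $R$ refugees must be housed, and only the excess may be positive. The defect of such a housing equals its excess, so Theorems~\ref{thm:np} and~\ref{thm:main} apply as they stand. We show that a logarithmic dependence on $n$ suffices in this setting too.

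\begin{theorem}\label{thm:relaxed}
Given a yes-instance of \ARH, one can find in time $4^kn^{\Oh(1)}$ a housing of size exactly $R$ and excess at most $4k(2k+1)(\log n+1)$.
\end{theorem}
\begin{proof}
Compute a feedback-vertex set $M$ with $|M|\le2k$. Guess which houses of $M$ are used by some inhabitants-respecting housing of size $R$; there are at most $4^k$ guesses. Delete the houses of $M$, and lower $R$ and the upper-bounds according to the guess. For a correct guess, the new instance has an inhabitants-respecting housing $\pi^*$ of size $R$.

Theorem~\ref{thm:alg} gives an inhabitants-respecting housing $\pi$ that lacks at most $4k(\log n+1)$ houses. If it has more than $R$ houses, we drop some. While $|\pi|<R$, we add a house that increases the excess least. It suffices to show that each increase is at most $2k+1$.

Let $A=\pi^*\setminus\pi$ and $A'=\pi\setminus\pi^*$, so $|A'|<|A|$. For an inhabitant $h$, let $a_h=|N(h)\cap A|$ and $a'_h=|N(h)\cap A'|$. Call $h\notin M$ \emph{full} if $a_h\ge1$ and $|N(h)\cap\pi|\ge\ub(h)$. As $\pi^*$ respects $h$, a full inhabitant has $a'_h\ge a_h\ge1$. The full inhabitants and $A\cup A'$ induce a forest. Thus
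\[
\sum_{h\text{ full}}a_h\le\sum_{h\text{ full}}(a_h+a'_h-1)\le|A|+|A'|<2|A| .
\]
Some house of $A$ therefore has at most one full neighbour. Adding it increases the excess by at most $1+|M|\le2k+1$. We return the best housing found over all guesses.\qed
\end{proof}

\section{Conclusions}

Adding $k$ vertices to a forest makes an additive error of order $k\log n$ both sufficient and, under standard assumptions, necessary for refugee housing with upper-bounds. The lower-bound holds in polynomial time unless $\mathsf{P}=\mathsf{NP}$. In its effective little-$o$ form, it holds for every elementary dependence on $k$ unless $\mathsf{FPT}=\mathsf{W[1]}$. Since \ARH{} is the problem of maximising $\sum_vx_v$ subject to $Ax\le b$ with a $0/1$ matrix $A$ and $x$ binary, the same bounds hold for such programmes, parameterised by the feedback-vertex set number of their incidence graph.

Two gaps remain. For non-elementary $f$, Theorem~\ref{thm:main}(b) loses an iterated logarithm, and we do not know whether this loss is necessary. When all refugees must be housed, our upper-bound on the excess is quadratic in $k$, whereas the lower-bounds are linear. Our hard topologies are also far from planar, and it would be interesting to know whether planar towns admit an error that is independent of $n$.

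\begin{thebibliography}{99}
\bibitem{AG21} Alon, N., Graur, A.: Efficient splitting of necklaces. In: ICALP 2021.
\bibitem{BBF99} Bafna, V., Berman, P., Fujito, T.: A 2-approximation algorithm for the undirected feedback vertex set problem. SIAM J. Discrete Math. 12(3) (1999).
\bibitem{Beh46} Behrend, F.A.: On sets of integers which contain no three terms in arithmetical progression. Proc. Natl. Acad. Sci. USA 32(12) (1946).
\bibitem{BLM18} Belmonte, R., Lampis, M., Mitsou, V.: Parameterized (approximate) defective coloring. arXiv:1801.03879 (2018).
\bibitem{BGHSV06} Ben-Sasson, E., Goldreich, O., Harsha, P., Sudan, M., Vadhan, S.: Robust PCPs of proximity, shorter PCPs, and applications to coding. SIAM J. Comput. 36(4) (2006).
\bibitem{CJ03} Cai, L., Juedes, D.: On the existence of subexponential parameterized algorithms. J. Comput. Syst. Sci. 67(4) (2003).
\bibitem{Din07} Dinur, I.: The PCP theorem by gap amplification. J. ACM 54(3) (2007).
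\bibitem{DR06} Dinur, I., Reingold, O.: Assignment testers: towards a combinatorial proof of the PCP theorem. SIAM J. Comput. 36(4) (2006).
\bibitem{Fei98} Feige, U.: A threshold of $\ln n$ for approximating set cover. J. ACM 45(4) (1998).
\bibitem{FHRV09} Fellows, M.R., Hermelin, D., Rosamond, F., Vialette, S.: On the parameterized complexity of multiple-interval graph problems. Theor. Comput. Sci. 410(1) (2009).
\bibitem{GKO21} Ganian, R., Klute, F., Ordyniak, S.: On structural parameterizations of the bounded-degree vertex deletion problem. Algorithmica 83(1) (2021).
\bibitem{Gas26} Gaspers, S.: A refutation of \#ETH via Ring CSPs, and its algorithmic consequences. arXiv:2612.34699 (2026).
\bibitem{GZ10} Grandoni, F., Zenklusen, R.: Optimization with more than one budget. arXiv:1002.2147 (2010).
\bibitem{KK82} Karmarkar, N., Karp, R.M.: An efficient approximation scheme for the one-dimensional bin-packing problem. In: FOCS 1982.
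\bibitem{KS23} Knop, D., Schierreich, \v{S}.: Host community respecting refugee housing. In: AAMAS 2023. arXiv:2302.13997.
\bibitem{KK25} Kratsch, S., Kunz, P.: Efficient parameterized approximation. arXiv:2501.14461 (2025).
\bibitem{Lin21} Lin, B.: Constant approximating $k$-clique is W[1]-hard. In: STOC 2021.
\bibitem{vL99} van Lint, J.H.: Introduction to Coding Theory, 3rd edn. Springer (1999).
\bibitem{Mol26} Molter, H.: Running-time lower bounds under FPT $\neq$ W[1]. arXiv:2611.26080 (2026).
\bibitem{PY91} Papadimitriou, C.H., Yannakakis, M.: Optimization, approximation, and complexity classes. J. Comput. Syst. Sci. 43(3) (1991).
\bibitem{Rei60} Reitwiesner, G.W.: Binary arithmetic. Advances in Computers 1 (1960).
\bibitem{Sch23} Schierreich, \v{S}.: Towards more realistic models for refugee integration: anonymous refugee housing with upper-bounds. arXiv:2308.09501 (2023).
\end{thebibliography}
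\end{document}
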